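# Divergence on the FIR Manifold and the Ripple Threshold of Natural Gradient Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine limits to the uniform performance of the natural gradient algorithm of Zhang, Cichocki and Amari for causal FIR filters. All results concern its averaged equation, with real noise-free signals, sources with finite moments, and a smooth increasing activation function. First, for every order $N\ge1$ and every small $\varepsilon$, we construct a minimum phase ARMA channel that a filter of order $N$ equalizes to within $\varepsilon$, but on which the algorithm has no equilibrium. For a class of activation functions containing $y^3+\alpha y$, $\alpha>0$, the algorithm diverges on the manifold from every initial filter. Next, we show that the spectral ripple tolerated by the algorithm is asymptotically $\pi^2/(4\log N)$. Below this threshold, under the usual stability condition on the sources, every minimum phase channel has an equilibrium with interference energy $O(\log^{-2}N)$. Above it, some channel has no equilibrium whose energy at nonzero lags is $o(1/\log N)$. The equilibrium below the threshold is proved stable for one channel, and for any number of channels below half the threshold.

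**Keywords:** blind deconvolution, natural gradient, Lie group, equivariance, cepstrum, Lebesgue constant, stability

## 1. Introduction

Blind deconvolution recovers independent sources from convolutive mixtures without knowledge of the channel. Since the channel is unknown, one wants a learning rule whose behavior does not depend on it. For instantaneous mixtures this property, called equivariance, holds for the relative gradient of Cardoso and Laheld [1] and the natural gradient of Amari et al. [2]. Local stability then depends only on the sources and the activation function [3].

The natural gradient was extended to doubly infinite filters in [4]. Zhang, Cichocki and Amari [5] treated finite filters by making the causal filters of order $N$ into a Lie group under truncated multiplication. They derived a learning algorithm, argued that it is equivariant in the group sense, and proved local stability when the outputs are exactly separated. They also reported that overestimating $N$ has little effect. Efficiency and cascade structures were studied in related work [6, 7].

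Finite length is known to affect blind algorithms. Ding et al. [8] found undesirable stable equilibria of finite Godard equalizers, and Regalia and Mboup [9] characterized the stationary points of undermodeled blind criteria. The closest work to ours is that of Douglas, Sawada and Makino [10], who showed that truncation can bias the steady state of a natural gradient algorithm. Boche and Pohl [11] studied the sensitivity and FIR approximation of whitening filters in the uniform norm. Instability caused by small unmodeled dynamics is also familiar in adaptive control [12].

However, these results do not decide whether the algorithm of [5] has a steady state when the channel can be inverted only approximately. This is the usual situation, because an ARMA channel rarely has an FIR inverse.

In this paper we show that the guarantees of [5] do not extend to all such channels, however small the approximation error. We construct channels on which one cepstral coefficient of the determinant of the demixing filter decreases along every trajectory, which disproves equivariance (Theorem 1). We then find how far the guarantees do extend for nearly flat channels. The threshold for a nearly separating equilibrium is the reciprocal of the Fourier Lebesgue constant, with the same leading constant for all admissible sources and activation functions (Theorems 2 and 3). Finally, we analyze stability (Theorem 4) and give two explicit examples.

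## 2. Problem Formulation

Write $\zeta=z^{-1}$ for the delay. On the unit circle $\zeta=e^{i\theta}$, and $\int$ denotes the mean over $\theta$. For a series $A=\sum_pA_p\zeta^p$ with real matrix coefficients, put

$$A^*=\sum_pA_p^T\zeta^{-p},\qquad [A]_j^l=\sum_{p=j}^lA_p\zeta^p .$$

The entries of the $A_p$ are the *taps* of $A$. The sum of their squares is the *energy* $\|A\|_2^2$, and $\|A\|_\infty$ is the largest operator norm on the circle. We use the classical bound [13]

$$\|[A]_j^l\|_\infty\le C\log(l-j+2)\,\|A\|_\infty .\tag{1}$$

A causal filter is *minimum phase* if its taps are absolutely summable and its determinant has no zero in $|\zeta|\le1$.

The mixing filter $H$ is $n\times n$ and minimum phase. The demixing filter lies on the FIR manifold

$$\mathcal M(N)=\Big\{W=\sum_{p=0}^NW_p\zeta^p:\ \det W_0\ne0\Big\},$$

and the output is $y=Gs$, where $G=WH$. We assume the following throughout.

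**(A)** The variables $s_i(k)$ are independent, with laws depending only on $i$, zero mean, unit variance and finite moments of all orders. The activation function $\varphi$ acts componentwise and is $C^2$, with $\varphi(0)=0$, $\varphi'>0$, and $\varphi''$ of at most polynomial growth.

Both families recommended in [5], the cubic $y^3+\alpha y$ with $\alpha>0$ and the hyperbolic tangent, are admissible. So is $\varphi(y)=y$, which gives a self-whitening rule of the kind studied in [14].

Averaging the algorithm [5, Eq. (42)] and absorbing the learning rate into time gives

$$\frac{dW}{dt}=-[FW]_0^N,\qquad F=\sum_{p=0}^N\Big(E\,\varphi(y(k))y^T(k-p)-\delta_{0p}I\Big)\zeta^p .\tag{2}$$

Since $W_0$ is invertible, $W\in\mathcal M(N)$ is an *equilibrium* exactly when $F=0$. The equilibria are also the fixed points of the averaged discrete iteration, for every learning rate.

Let $\lambda_i>0$ be the unique solution of $E\,\varphi(\lambda_is_i)\lambda_is_i=1$. Put $\Lambda=\mathrm{diag}(\lambda_i)$ and $\kappa_i=E\varphi'(\lambda_is_i)$. Under (A), the stability conditions of [3, 5] reduce to

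**(B)** $\kappa_i\kappa_j\lambda_i^2\lambda_j^2>1$ for all $i\ne j$.

We need (B) only for Theorems 3 and 4.

Equivariance in the sense of [5] means that the evolution of $[WH]_0^N$ does not depend on $H$. The channel $H=I$ has the equilibrium $\Lambda$. Equivariance would therefore give every channel the equilibrium $[\Lambda H^{-1}]_0^N$.

## 3. Structures of the Averaged Equation

In this section we express $F$ through the taps of $G$, and find functions on $\mathcal M(N)$ whose derivatives along (2) are simple.

### 3.1. Tap Gains

Let $U=\sum_{p\ge0}U_p\zeta^p$ with $U_p=E\,\varphi(y(k))s^T(k-p)$. Expanding $y(k-p)$ in the sources gives

$$F=[UG^*]_0^N-I.\tag{3}$$

Let $g$ and $u$ be the $i$-th rows of $G$ and $U$. Denote their taps by $g_a$ and $u_a$, where $a$ specifies a source and a lag, and put $\rho=\|g\|_2$. The next lemma is proved in the Appendix.

**Lemma 1.** *There are gains $\gamma_a>0$ with $u_a=\gamma_ag_a$. For each $\bar\rho$ there are positive constants $\gamma_-,\gamma_+,C$ such that $\rho\le\bar\rho$ implies*

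$$\gamma_a,\ E\varphi'(y_i)\in[\gamma_-,\gamma_+],\qquad|\gamma_a-E\varphi'(y_i)|\le C|g_a|.$$

*There are also positive constants $\rho_\pm$ such that $E\varphi(y_i)y_i=1$ implies $\rho_-\le\rho\le\rho_+$. None of these constants depends on $N$ or $H$.*

We say that the *sector condition* holds if there are a positive nondecreasing function $\gamma$ and a constant $R\ge1$ such that, for all rows,

$$\gamma(\rho)\le\gamma_a\le R\,\gamma(\rho).\tag{4}$$

It holds when $\varphi'$ lies between two positive constants. For $\varphi(y)=y^3+\alpha y$, direct expansion gives

$$\gamma_a=\alpha+3(\rho^2-g_a^2)+g_a^2\,Es_a^4 .\tag{5}$$

Hence (4) holds with $\gamma(\rho)=\alpha+\rho^2$ and $R=\max(3,\max_iEs_i^4)$.

### 3.2. Cepstrum of the Determinant

Let $\zeta_\nu$ be the zeros of $\det W$. There are at most $nN$ of them. Define

$$c_0=\log|\det W_0|,\qquad c_p=-\frac1p\sum_\nu\zeta_\nu^{-p}\quad(p\ge1).\tag{6}$$

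For $p\ge1$ these are the Taylor coefficients of $\log(\det W/\det W_0)$. Along (2),

$$\frac d{dt}\log\det W=-\operatorname{tr}\big([FW]_0^NW^{-1}\big)\equiv-\operatorname{tr}F\pmod{\zeta^{N+1}}.$$

Comparing coefficients gives the following lemma.

**Lemma 2.** *Along (2), $dc_p/dt=-\operatorname{tr}F_p$ for $0\le p\le N$.*

## 4. Divergence of Learning Algorithm

In this section we construct a channel for which $\operatorname{tr}F_M$ is positive on the whole manifold, at one lag $M$. Suppose first that (4) holds. Take $0<\varepsilon\le1/2$ and integers $L,m\ge1$. Put $M=mL$, let $M\le N<M+L$, and define

$$H=\frac{1+\varepsilon\zeta^M}{1-r\zeta^L}\,I,\qquad r=1-\frac{\varepsilon}{8R^2m}.\tag{7}$$

This channel is minimum phase. The filter $(1-r\zeta^L)I$ reduces it to $(1+\varepsilon\zeta^M)I$.

### 4.1. A Correlation That Cannot Vanish

Fix $W\in\mathcal M(N)$, one entry of $W/(1-r\zeta^L)$, and a residue $0\le d<L$. Let $w_j$ be the tap of this entry at lag $d+jL$, and let $g_j$ be the corresponding tap of $G$.

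Since $\deg W<M+L$, we have $w_j=\beta r^{j-m}$ for $j\ge m$, where $\beta=w_m$. Consequently

$$\begin{aligned}g_j&=w_j,\qquad g_{m+j}=\beta r^j+\varepsilon w_j&&(0\le j<m),\\ g_{2m+j}&=\beta r^j(r^m+\varepsilon)&&(j\ge0).\end{aligned}\tag{8}$$

By (3) and (4), these taps contribute $\gamma(\rho)\sum_jx_jg_{j+m}g_j$ to $\operatorname{tr}F_M$. Here $1\le x_j\le R$, and $\rho$ is the norm of the row of $G$ that contains them.

Insert (8), bound the square terms using $x_j\ge1$, and bound the cross terms using $x_j\le R$. Since $1+\varepsilon(1+\varepsilon)\le2$,

$$\sum_jx_jg_{j+m}g_j\ge\varepsilon\sum_{j<m}w_j^2-2R|\beta|\sum_{j<m}|w_j|+\frac{r^{3m}\beta^2}{1-r^2}.$$

The arithmetic-geometric mean inequality and the choice of $r$ give

$$2R|\beta w_j|\le\frac\varepsilon2w_j^2+\frac{2R^2}{\varepsilon}\beta^2,\qquad\frac{2R^2m}\varepsilon\le\frac1{2(1-r^2)},\qquad r^{3m}\ge\frac{13}{16}.$$

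Therefore

$$\sum_jx_jg_{j+m}g_j\ge\frac\varepsilon2\sum_{j<m}w_j^2+\frac5{16}\frac{\beta^2}{1-r^2}\ge\frac\varepsilon2\sum_{j\ge0}w_j^2\ge\frac{2\varepsilon}9\sum_{j\ge0}g_j^2 .$$

The last step uses $\sum g_j^2\le(1+\varepsilon)^2\sum w_j^2$. Now sum over residues and entries. Since $E\varphi(y_i)y_i=\sum_a\gamma_ag_a^2$, we obtain

$$\operatorname{tr}F_M\ge\frac{2\varepsilon}{9R}\,\mu>0,\qquad\mu:=\sum_iE\varphi(y_i)y_i=n+\operatorname{tr}F_0 .\tag{9}$$

Thus there is no equilibrium.

This conclusion does not need (4). For general $\varphi$, take $\bar\rho=\rho_+$ in Lemma 1 and $R=\gamma_+/\gamma_-$ in (7). At an equilibrium every row would have norm at most $\rho_+$. The same calculation, with $\gamma_-$ in place of $\gamma(\rho)$, would then give $\operatorname{tr}F_M>0$.

### 4.2. Trajectories

Assume (4) again, and let $[0,t_*)$ be the maximal interval of a solution in $\mathcal M(N)$. We claim that $\int_0^{t_*}\mu\,dt=\infty$. Let $\rho$ now be the largest row norm of $G$, so that $\mu\ge\gamma(\rho)\rho^2$.

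Suppose that $t_*=\infty$. Hadamard's inequality gives $e^{c_0}=|\det G_0|\le\rho^n$. Thus $dc_0/dt=n-\mu$ is negative whenever $c_0$ is large, and $c_0$ is bounded above. It follows that $\int_0^t\mu=nt-c_0(t)+c_0(0)\to\infty$.

Suppose that $t_*<\infty$ and the integral is finite. By the Cauchy-Schwarz inequality, every tap of $UG^*$ has modulus at most $R\gamma(\rho)\rho^2\le R\mu$. Gronwall's inequality then bounds $W$, and Lemma 2 bounds $|c_0|$. The solution stays in a compact subset of $\mathcal M(N)$, which contradicts maximality. This proves the claim.

Lemma 2 and (9) now give $c_M\to-\infty$. By (6), $\min_\nu|\zeta_\nu|\to0$.

We can also describe the effect on the output. Say that $G$ has an *open eye* if, after a permutation of the columns, each diagonal entry has a tap whose modulus exceeds the sum of the moduli of all other taps in its row. Arbitrary delays and scales are allowed.

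Let $m=1$ and $L=N$, and note that $r\ge15/16$. In (8) we have $|g_1|\le|g_0|+|g_2|+|g_3|$, and $|g_j|\le|g_{j+1}|+|g_{j+2}|$ for $j\ge2$. If $d\ge1$, then $\beta=rw_0$, so the latter inequality also holds for $j=0$. A dominant tap can therefore occur only at lag zero.

An open eye then makes $G(\zeta)$, with its columns permuted, strictly diagonally dominant for $|\zeta|\le1$. This is impossible once $\det W$ has a zero in the disk. We have proved the following theorem.

**Theorem 1.** *Assume (A). There is $R\ge1$, depending only on $\varphi$ and the sources, such that (2) has no equilibrium in $\mathcal M(N)$ for the channel (7), whenever $0<\varepsilon\le1/2$ and $M\le N<M+L$.*

*If (4) holds and $R$ is its constant, then along every trajectory $c_M$ decreases to $-\infty$ and a zero of $\det W$ tends to $\zeta=0$. In particular, every trajectory eventually stays outside any given compact subset of $\mathcal M(N)$. If moreover $L=M=N$, the eye is closed from some time on.*

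Thus (2) is not equivariant. The reason is that $F$ depends on all taps of $WH$, while the group product retains only the first $N+1$ lags. The discarded tail is also missing from the identity $dy=dX(z)y$ in [5, Eq. (31)].

### 4.3. Conditioning of the Channel

Let $\chi(H)=\|H\|_\infty\|H^{-1}\|_\infty$. For $m=1$, the channel (7) has $\chi(H)\le48R^2/\varepsilon$ for every $N$. We show that this dependence on $\varepsilon$ is nearly optimal when $n=1$ and $\varphi(y)=y$. In that case the equilibrium equation is $[\,|WH|^2]_{-N}^N=1$.

Let $V\in\mathcal M(N)$ be minimum phase, and put $f=|VH|^2-1$. For a continuous real even function $v$, let $\tilde v$ be its de la Vallée Poussin mean. It has degree at most $2N$, agrees with $v$ at lags $|p|\le N$, and satisfies $\|\tilde v\|_\infty\le3\|v\|_\infty$ [13]. Define

$$\Pi v=\tilde v-2\operatorname{Re}\big([V\tilde v]_{N+1}^\infty/V\big).$$

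Since $1/V$ is causal, $\Pi v$ agrees with $v$ at lags $|p|\le N$. By (1), $\|\Pi\|\le C\chi(V)\log(N+1)$ in the uniform norm. Moreover,

$$|V|^2\Pi v=V^*[V\tilde v]_{-\infty}^N-V\big([V\tilde v]_{N+1}^\infty\big)^*$$

is real and has no lag above $N$, so it has degree at most $N$.

If $\|\Pi\|\|f\|_\infty\le1/3$, the equation $q=1-\Pi(fq)$ has a solution with $\|q-1\|_\infty\le1/2$. The Fejér-Riesz theorem gives $|V|^2q=|W|^2$ with $W\in\mathcal M(N)$. Then $|WH|^2=q(1+f)$ satisfies the equilibrium equation.

**Proposition 1.** *Let $n=1$ and $\varphi(y)=y$. There is an absolute constant $c>0$ such that (2) has an equilibrium whenever some minimum phase $V\in\mathcal M(N)$ satisfies $\chi(V)\,\||VH|^2-1\|_\infty\log(N+1)\le c$.*

When $\|f\|_\infty\le1/2$ we have $\chi(V)\le\sqrt3\,\chi(H)$. For this rule, the condition number in Theorem 1 can therefore be reduced by at most a factor of order $\log(N+1)$.

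## 5. Ripple Threshold

In this section we consider channels with condition number close to one. The *ripple* of $H$ is $\|HH^*-I\|_\infty$. Put

$$\ell=\log N,\qquad\varepsilon_N=\frac{\pi^2}{4\log N}.$$

We study ripple at most $\varepsilon=b\,\varepsilon_N$, with $b>0$ fixed and $N$ large. Constants may depend on $b$, $n$, $\varphi$ and the sources, but not on $N$ or $H$.

Suppose that the rows of $G$ have bounded norm. Lemma 1 gives

$$U=KG+U'+T,\qquad K=\operatorname{diag}(E\varphi'(y_i)),\tag{10}$$

where $U'$ is constant and $T$ has only positive lags. The sum of the moduli of the taps in a row of $T$ is at most a constant times the energy of the same row of $G-G_0$. Since $U'G^*$ has no positive lags, the equations $F_1=\dots=F_N=0$ become

$$[GG^*]_1^N=\Omega,\qquad\Omega:=-K^{-1}[TG^*]_1^N.\tag{11}$$

For linear $\varphi$ we have $T=0$ and $\Omega=0$.

We treat (11) as a perturbed Fourier projection. This device is familiar from the Steklov problem for orthogonal polynomials, where logarithmic growth also occurs [15, 16]. Here the exact constant comes from the positivity of power spectra, through Lemma 4 below.

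For a minimum phase filter $\Gamma$, the part of $\Gamma^*-\Gamma^{-1}=\Gamma^{-1}(\Gamma\Gamma^*-I)$ at negative lags is $(\Gamma-\Gamma_0)^*$. This proves the first of the two lemmas that we need.

**Lemma 3.** *If $\Gamma$ is minimum phase, then $\|\Gamma-\Gamma_0\|_2\le\|\Gamma^{-1}\|_\infty\|\Gamma\Gamma^*-I\|_2$.*

Let

$$D_N(\theta)=\frac{\sin((N+\frac12)\theta)}{\sin(\theta/2)},\qquad\Phi_j(\theta)=\frac{\sin^2(j\theta/2)}{j\sin^2(\theta/2)}$$

be the Dirichlet and Fejér kernels. Write $\star$ for convolution on the circle, and put $\sigma_jQ=\Phi_j\star Q$. The operator $\sigma_j$ is a contraction in the uniform norm and uses only lags $|p|<j$. The second lemma is proved in the Appendix.

**Lemma 4.** *Let $Q\ge0$ be a trigonometric polynomial of degree at most $N$, where $N\ge2$. Then $\|Q\|_\infty\le C\|\sigma_NQ\|_\infty$. If $a$ is a constant and $\|\sigma_jQ-a\|_\infty\le\xi$ for $1\le j\le N$, then, uniformly on the circle,*

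$$\varepsilon_N\,|D_N|\star Q=a+O(\xi+\|Q\|_\infty/\ell).$$

### 5.1. Above the Threshold

Let $b>1$. Choose a real even trigonometric polynomial $f$ with

$$|f|\le1,\qquad\int(|D_N|-D_Nf)\le1.\tag{12}$$

A Fejér mean of $\operatorname{sign}D_N$ of sufficiently high order has these properties. Let $h$ be a real minimum phase polynomial with $|h|^2=1+\varepsilon f$, and take $H=hI$. By Lemma 3, $\|H-H_0\|_2=O(1/\ell)$.

Suppose that $W$ is an equilibrium. Let $w$ be one of its rows, and put $Q=ww^*\ge0$. Let $\rho$ and $\delta$ be the norms of the corresponding rows of $G$ and $G-G_0$. Then $\rho_-\le\rho\le\rho_+$. The corresponding diagonal entry of (11), together with (1), gives

$$[Q(1+\varepsilon f)]_{-N}^N=\rho^2+\omega,\qquad\|\omega\|_\infty\le C\ell\delta^2\|Q\|_\infty^{1/2}.\tag{13}$$

Applying $\sigma_j$ for $j\le N$ yields

$$\|\sigma_jQ-\rho^2\|_\infty\le\|\omega\|_\infty+\varepsilon\|Q\|_\infty .$$

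Assume that $\ell\delta^2\le1$. The first part of Lemma 4 gives

$$\|Q\|_\infty\le C\big(1+\|Q\|_\infty^{1/2}+\varepsilon\|Q\|_\infty\big),$$

so $\|Q\|_\infty=O(1)$. Evaluate (13) at $\theta=0$, and use (12) and the second part of Lemma 4:

$$\begin{aligned}0\le Q|_{\theta=0}&\le\rho^2+\|\omega\|_\infty-\varepsilon\int|D_N|Q+\varepsilon\|Q\|_\infty\\&=(1-b)\rho^2+O(\ell\delta^2+1/\ell).\end{aligned}$$

Thus $\ell\delta^2$ is bounded below by a positive constant. If $\varphi$ is linear, then $\omega=0$ for every $\delta$, and the same calculation gives a contradiction. We obtain the following theorem.

**Theorem 2.** *Assume (A), and let $b>1$. There is $\eta>0$ such that, for all large $N$, some minimum phase FIR channel with ripple at most $b\,\varepsilon_N$ has the following properties. Its own interference energy is $\|H-H_0\|_2^2=O(\log^{-2}N)$. At every equilibrium, every row of $G-G_0$ has energy at least $\eta/\log N$. If $\varphi$ is linear, there is no equilibrium.*

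For nonlinear $\varphi$, this theorem does not exclude equilibria far from the zero-delay solution, such as equilibria near a pure delay.

### 5.2. Below the Threshold

Let $b<1$, and assume (B). Let $H$ be any minimum phase channel such that $S=HH^*$ satisfies $\|S-I\|_\infty\le\varepsilon$. We construct an equilibrium by Brouwer's theorem, using the power spectrum of the equalizer as the main unknown.

For a constant matrix $B$, put $\Psi(B)=E\,\varphi(Bs)(Bs)^T$. Then $\Psi(\Lambda)=I$. The derivative of $\Psi$ at $\Lambda$ in the direction $X\Lambda$ is $J_0X$, where

$$(J_0X)_{ii}=\big(1+E\varphi'(\lambda_is_i)\lambda_i^2s_i^2\big)X_{ii},\qquad(J_0X)_{ij}=\kappa_i\lambda_j^2X_{ij}+X_{ji}\quad(i\ne j).\tag{14}$$

This is the operator of [3, 5], and it is positive definite by (B). Fix a small closed ball $\mathcal B$ of invertible matrices around $\Lambda$ on which $\Psi$ is a diffeomorphism.

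Fix $b'\in(b,1)$, with $b'<1/2$ if $b<1/2$. Let $\mathcal Q$ be the set of matrix trigonometric polynomials $q=q^*$ of degree at most $N$, with real coefficients and $q_0=I$, such that

$$\|q-I\|_\infty\le b',\qquad\|q-I\|_2\le3\sqrt n\,\varepsilon_N,\qquad\max_{j\le N}\|\sigma_jq-I\|_\infty\le\ell^{-1/2}.\tag{15}$$

This set is compact and convex, and it contains $I$.

By the matrix Fejér-Riesz theorem [17], each $q\in\mathcal Q$ equals $YY^*$ for a unique minimum phase polynomial $Y$ of degree at most $N$ with $Y_0$ positive definite. Uniqueness implies that $Y$ has real coefficients. Together with compactness and Hurwitz's theorem, it also implies that $Y$ depends continuously on $q$.

Put $\Gamma=YH$. Both $\Gamma$ and $\Gamma^{-1}$ are uniformly bounded on the circle, and

$$\Gamma\Gamma^*=q+Y(S-I)Y^*.$$

Lemma 3 gives $\|\Gamma-\Gamma_0\|_2=O(1/\ell)$, and hence $\Gamma_0\Gamma_0^T=I+O(1/\ell)$.

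For $(q,B)\in\mathcal Q\times\mathcal B$, define $A=B\Gamma_0^{-1}$ and $W=AY$. Then $G=A\Gamma$ satisfies

$$G_0=B,\qquad\|G\|_\infty=O(1),\qquad\|G-G_0\|_2=O(1/\ell).$$

Thus $\|T\|_\infty=O(\ell^{-2})$. By (11) and (1), $\|\Omega\|_2=O(\ell^{-2})$ and $\|\Omega\|_\infty=O(1/\ell)$. Consider the continuous map $(q,B)\mapsto(q^\sharp,B^\sharp)$ given by

$$\begin{aligned}q^\sharp&=I+P+P^*,\qquad P=A^{-1}\Omega A^{-T}-[Y(S-I)Y^*]_1^N,\\B^\sharp&=\Psi^{-1}\big(\Psi(B)-F_0\big).\end{aligned}\tag{16}$$

We check that it maps $\mathcal Q\times\mathcal B$ into itself for large $N$. Since $\|G-B\|_2=O(1/\ell)$, the mean value theorem and the moment bound (21) of the Appendix give $F_0=\Psi(B)-I+O(1/\ell)$. Hence $B^\sharp$ is well defined and equals $\Lambda+O(1/\ell)$.

Next, $\|Y(S-I)Y^*\|_\infty\le2\varepsilon$. Therefore $\|q^\sharp-I\|_2\le2\sqrt n\,\varepsilon+O(\ell^{-2})$, which gives the second condition in (15). In the uniform norm,

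$$q^\sharp-I=-D_N\star\big(Y(S-I)Y^*\big)+O(1/\ell).$$

Applying $\sigma_j$ gives $\|\sigma_jq^\sharp-I\|_\infty=O(1/\ell)$, and the third condition follows.

For the first condition, take a unit vector $v\in\mathbb C^n$ and put $Q=v^*qv$. Pointwise, $|v^*Y(S-I)Y^*v|\le\varepsilon Q$. Lemma 4 therefore gives

$$|v^*(q^\sharp-I)v|\le\varepsilon\,|D_N|\star Q+O(1/\ell)=b+O(\ell^{-1/2})\le b'.$$

By Brouwer's theorem, (16) has a fixed point. There $B^\sharp=B$ means $F_0=0$, and $q^\sharp=q$ is equation (11). This proves the converse to Theorem 2.

**Theorem 3.** *Assume (A) and (B), and let $b<1$. For all large $N$, every minimum phase channel with ripple at most $b\,\varepsilon_N$ has a minimum phase equilibrium $W\in\mathcal M(N)$ with $\|WH-\Lambda\|_2^2=O(\log^{-2}N)$.*

## 6. Stability of the Equilibrium

In this section we linearize (2) at the equilibrium just constructed. Write a perturbation of $W$ as $\Delta=[XW]_0^N$, where $X$ is a polynomial of degree at most $N$. The linearized equation is $dX/dt=-JX$, with

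$$JX=[\dot UG^*+UZ^*]_0^N,\qquad Z=\Delta H,\qquad\dot U_{p,ij}=E\,\varphi'(y_i(k))\,(Zs)_i(k)\,s_j(k-p).$$

We have $\|Z\|_2=O(\|X\|_2)$. Bessel's inequality for the orthonormal variables $s_j(k-p)$, together with (21), gives $\|\dot U\|_2=O(\|X\|_2)$. Also $\|U\|_\infty=O(1)$ by (10). Thus $J$ is bounded uniformly in $N$.

By the same inequalities, replacing $\varphi'(y_i(k))$ with $\varphi'(\lambda_is_i(k))$ changes $\dot U$ by $O(\|X\|_2/\ell)$. After this replacement $\dot U_p=K^0Z_p$ for $p\ge1$, where $K^0=\operatorname{diag}(\kappa_i)$. Now use (10), $K=K^0+O(1/\ell)$ and $S=I+O(1/\ell)$. In the norm $\|\cdot\|_2$ we obtain

$$[JX]_1^N=K^0[\Delta W^*+W\Delta^*]_1^N+O(\|X\|_2/\ell).\tag{17}$$

Put $\tilde W=\Lambda^{-1}W$ and $\tilde q=\tilde W\tilde W^*$. The matrix $\Lambda^{-1}A$ is within $O(1/\ell)$ of an orthogonal matrix. Hence, for large $N$,

$$\|\tilde q-I\|_2=O(1/\ell),\qquad\|\tilde q-I\|_\infty\le b'',\tag{18}$$

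where $b''<1$ is fixed, and $b''<1/2$ if $b<1/2$.

First let $X$ be constant, so that $\Delta=XW$. By (17) and (18), $[JX]_1^N=O(\|X\|_2/\ell)$. Since $\|G-\Lambda\|_2=O(1/\ell)$, we also have $(JX)_0=J_0X+O(\|X\|_2/\ell)$. Up to an error $O(1/\ell)$, the operator $J$ is therefore block triangular with respect to lag zero and lags $1,\dots,N$. Its first diagonal block is $J_0$.

Now let $X_0=0$, and put $\tilde X=\Lambda^{-1}X\Lambda$. By (17), the second diagonal block in these coordinates is

$$\tilde X\mapsto K^0(\mathcal A\tilde X)\Lambda^2,\qquad\mathcal A\tilde X=[\tilde\Delta\tilde W^*+\tilde W\tilde\Delta^*]_1^N,\qquad\tilde\Delta=[\tilde X\tilde W]_0^N.\tag{19}$$

The filter $\Xi=\tilde\Delta\tilde W^{-1}$ is causal and agrees with $\tilde X$ up to lag $N$. Since $\tilde W$ has degree at most $N$,

$$\langle\mathcal A\tilde X,\tilde X\rangle=\|\tilde\Delta\|_2^2+\operatorname{tr}\int\tilde W^*\tilde X\tilde\Delta=\operatorname{tr}\int\Xi\tilde q\,\Xi^*+\operatorname{tr}\int\tilde q\,\Xi^2.\tag{20}$$

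Because $\Xi_0=0$, we have $\int\Xi^2=0$. We may thus subtract a constant from $\tilde q$ in the last integral.

Subtracting $I$ shows that (20) is at least $(1-2b'')\|\Xi\|_2^2$. If $n=1$, subtracting $1-b''$ shows that (20) is at least

$$\int\tilde q|\Xi|^2-\int(\tilde q-1+b'')|\Xi|^2=(1-b'')\|\Xi\|_2^2 .$$

In both cases $\|\Xi\|_2\ge\|\tilde X\|_2$.

Suppose that $n=1$ or $b<1/2$. Then (19) has a uniformly positive symmetric part in the inner product that weights entry $(i,j)$ by $1/(\kappa_i\lambda_j^2)$. Both diagonal blocks therefore have resolvents bounded on the closed left half-plane, uniformly in $N$. The same holds for the block triangular operator, so an error $O(1/\ell)$ cannot create an eigenvalue there. We summarize the result.

**Theorem 4.** *Under the assumptions of Theorem 3, suppose that $n=1$ or $b<1/2$. For all large $N$, the equilibrium constructed there is locally exponentially stable.*

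## 7. Examples

We give two instances of Theorem 1. Both use uniformly distributed sources and $\varphi(y)=y^3+0.01y$, as in the first simulation of [5]. The scale of the sources can be absorbed into $W$. Since $Es_i^4=9/5$ at unit variance, (5) gives the sector condition with $\gamma(\rho)=0.01+\frac95\rho^2$ and $R=5/3$.

*Example 1.* Take $\varepsilon=0.1$, $m=1$ and $L=10$, so that

$$H(z)=\frac{1+0.1z^{-10}}{1-0.9955z^{-10}}\,I .$$

For $n=3$ this is a noise-free member of the ARMA family simulated in [5]. The filter $(1-0.9955z^{-10})I$ leaves a single echo 20 dB below the signal. Nevertheless, for each order $10\le N\le19$, every trajectory of (2) diverges in the sense of Theorem 1. For $N=10$ the eye closes permanently, even when learning starts from this filter.

*Example 2.* Take $L=1$, any $M\ge2$ and any $0<\varepsilon\le1/2$, so that

$$H(z)=\frac{1+\varepsilon z^{-M}}{1-rz^{-1}}\,I,\qquad r=1-\frac{9\varepsilon}{200M}.$$

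Let $W=(1-rz^{-1})\Lambda'$, where the diagonal matrix $\Lambda'$ is chosen to make $F_0=0$. The outputs $y(k)$ and $y(k-p)$ are independent for $0<p<M$. Hence $W$ is an equilibrium, with a single echo of relative size $\varepsilon$, for every order $1\le N<M$. At order $N=M$ there is no equilibrium. Increasing the order by one can thus destroy every steady state.

## 8. Conclusion

We have shown that the averaged natural gradient algorithm on the FIR manifold is not equivariant. It can have no equilibrium on a minimum phase channel that is equalizable to any prescribed accuracy, and under the sector condition it then diverges from every initial filter. For nearly flat channels and sources satisfying the stability condition, the ripple that guarantees an equilibrium within $O(1/\log N)$ of zero-delay separation is asymptotically $\pi^2/(4\log N)$. In the worst case, a longer filter therefore tolerates less ripple.

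Stability for $n\ge2$ between half the threshold and the threshold remains open. We have not analyzed sample paths of the stochastic recursion.

## Appendix: Proofs of Lemmas 1 and 4

*Proof of Lemma 1.* The Marcinkiewicz-Zygmund and Minkowski inequalities give, for every $p\ge2$,

$$E\Big|\sum_ag_as_a\Big|^p\le C_p\|g\|_2^p .\tag{21}$$

Write $y_i=y'+g_as_a$, where $y'$ is independent of $s_a$. Since $E\varphi(y')s_a=0$, we have $u_a=\gamma_ag_a$ with

$$\gamma_a=E\Big[s_a^2\int_0^1\varphi'(y'+\tau g_as_a)\,d\tau\Big]>0 .$$

Let $\rho\le\bar\rho$. Polynomial growth and (21) bound $\gamma_a$ above. By the mean value theorem, both $\gamma_a$ and $E\varphi'(y_i)$ are within $C|g_a|$ of $E\varphi'(y')$.

Choose $x_0$ such that $E[s_j^2\,1_{|s_j|\le x_0}]\ge1/2$ for all $j$. Since $\Pr(|y'|\le2\bar\rho)\ge3/4$,

$$\gamma_a\ge\tfrac38\min\{\varphi'(x):|x|\le(2+x_0)\bar\rho\}.$$

The same upper and lower bounds hold for $E\varphi'(y_i)$, because $g_a\to0$ at large lags.

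Finally, $E\varphi(y_i)y_i=\sum_a\gamma_ag_a^2\le C\rho^2$ for $\rho\le1$, which gives $\rho_-$. By (21) and the Paley-Zygmund inequality, $\Pr(|y_i|\ge\rho/2)$ is bounded below by a positive constant. The function $x\varphi(x)$ is nonnegative and tends to infinity with $|x|$, which gives $\rho_+$. ∎

*Proof of Lemma 4.* By Bernstein's inequality, $Q\ge\|Q\|_\infty/2$ within distance $1/(2N)$ of a maximum point. Also $\Phi_N(\theta)\ge cN$ for $|\theta|\le1/(2N)$. Since $Q\ge0$, the first assertion follows.

For the second assertion it suffices, by translation, to work at $\theta=0$. We use the expansion that Szegő [18] applied to the Lebesgue constants:

$$|\sin x|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2jx}{4j^2-1}=\frac8\pi\sum_{j\ge1}\frac{\sin^2jx}{4j^2-1}.\tag{22}$$

Take $x=\theta/2$ and divide by $\sin^2x$. This gives

$$\frac1{|\sin(\theta/2)|}=\frac8\pi\sum_{j\ge1}\frac{j\,\Phi_j(\theta)}{4j^2-1}.$$

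Let $\Theta_N$ be the sum of the first $N$ terms on the right, and put $e_N=|\sin((N+\frac12)\theta)|$. For $|\theta|\le\pi$,

$$0\le|D_N|-e_N\Theta_N\le\min\{2N+1,\ C/(N\theta^2)\}.$$

The integral of this difference is therefore $O(1)$.

The polynomial $\Theta_NQ$ has degree less than $2N+1$. By (22), $e_N$ has mean $2/\pi$, and all its frequencies are multiples of $2N+1$. Thus $\int e_N\Theta_NQ=\frac2\pi\int\Theta_NQ$, and

$$\int|D_N|Q=\frac{16}{\pi^2}\sum_{j=1}^N\frac{j}{4j^2-1}\,(\sigma_jQ)|_{\theta=0}+O(\|Q\|_\infty).$$

The weights are positive, and their sum is $1/\varepsilon_N+O(1)$. Since $|a|\le\xi+\|Q\|_\infty$, the second assertion follows. ∎
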